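# A Guided Block-Coordinate Gradient Descent Method for Linearly Constrained Convex Optimization, with Complexity Depending on the Initial Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a smooth convex function plus a separable convex function of $n$ variables under $m$ linear equations. The coordinate gradient descent method of Tseng and Yun finds an $\epsilon$-optimal solution in $O(nLr^0/\epsilon)$ iterations, plus $n$ times a logarithm. Here $L$ is a block Lipschitz constant and $r^0$ is the largest squared distance from the initial level set to the solution set. We keep their search direction and Armijo test, and give a new deterministic choice of the coordinate block, of size at most $m+1$, and of the first trial stepsize. If one parameter is initialized small enough, then $nr^0$ can be replaced by $n\|x^0-\bar x\|_2^2$ or, in a second version, by $\|x^0-\bar x\|_1^2\ln^2 n$, where $\bar x$ is any solution. The additive term is again $n$ times a logarithm, which now involves that parameter. Level sets need not be bounded. For fixed $m$ and piecewise-linear/quadratic separable terms with $O(1)$ pieces, the first version selects its block in $O(n)$ operations. For large $n$ and small $\epsilon$, the factor $\ln^2n$ is necessary for deterministic short-step coordinate methods that use local information, even without constraints.

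**Key words.** Coordinate gradient descent, linear constraints, complexity bound, Bregman distance, support vector machines.

## 1 Introduction

The problem studied in this paper is

$$\min_x\ F(x):=f(x)+cQ(x),\qquad Q(x):=\begin{cases}\sum_{j=1}^nP_j(x_j)&\text{if }Ax=b,\\ \infty&\text{else,}\end{cases}\tag{1}$$

where $c>0$, $A\in\Re^{m\times n}$, each $P_j:\Re\to(-\infty,\infty]$ is proper, convex and lower semicontinuous (lsc), and $\mathrm{dom}Q\ne\emptyset$. The function $f$ is continuously differentiable on an open set containing $\mathrm{dom}Q$ and convex on $\mathrm{dom}Q$. We assume throughout that $F_*:=\inf F>-\infty$ and that, for some $L>0$,

$$f(x+d)\le f(x)+\nabla f(x)^Td+\tfrac L2\|d\|^2\quad\text{whenever }x,x+d\in\mathrm{dom}Q,\ |\mathrm{supp}(d)|\le m+1.\tag{2}$$

This follows from the block Lipschitz condition (17) of [16]. Examples of (1) are the Lasso ($m=0$) and the training of support vector machines (SVM, $m=1$).

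Tseng and Yun [16] solve (1) by a coordinate gradient descent (CGD) method. It stays feasible, decreases $F$, and changes at most $m+1$ coordinates at a time, chosen by a Gauss-Southwell-$q$ rule. Let $e^k=F(x^k)-F_*$ and let $\bar X$ be the solution set. With scaling matrices $LI$, their Theorem 5.1 and Proposition 6.1 give $e^k\le\epsilon$ after

$$O\Big(n\ln^+\frac{e^0}{Lr^0}+\frac{nLr^0}{\epsilon}\Big)\ \text{ iterations},\qquad r^0=\sup\{\mathrm{dist}(x,\bar X)^2\mid F(x)\le F(x^0)\},\tag{3}$$

for $\epsilon\le Lr^0$. They ask whether the bound can be sharpened. The number $r^0$ can exceed $\mathrm{dist}(x^0,\bar X)^2$ by an arbitrary factor, and the factor $n$ is present even if $x^0$ differs from a solution in only a few coordinates.

Other results address these two issues in special cases. For $m=0$, random selection has an expected complexity of order $n/\epsilon$ in terms of the initial Euclidean distance [8]. Greedy selection has bounds in the 1-norm without the factor $n$ when $m=0$ and the nonsmooth term is absent [13], or is the 1-norm or a box indicator [5]. For general convex $f$, these use the radius of the level set. The slow convergence of matching pursuit [6] is an obstacle to using the initial distance instead. For $m=1$, the sublinear bounds in [1, 11] grow polynomially with $n$ and involve the size of the feasible set or level set. Ramesh et al. [14] obtain linear rates in the 1-norm for a sum constraint under a Polyak-Łojasiewicz condition, but with bounds present their rule may move many coordinates. We know of no bound for feasible $(m+1)$-coordinate descent on (1), with general $m$ and $P_j$, that removes either $r^0$ or the factor $n$ from (3).

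We make three contributions. First, we remove both. By choosing only the block and the first trial stepsize of the CGD method, we obtain bounds whose $\epsilon$-dependent terms are

$$O\Big(\frac{nL\|x^0-\bar x\|^2}{\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{L\|x^0-\bar x\|_1^2\ln^2n}{\epsilon}\Big)\tag{4}$$

for two versions of the rule; see Theorem 4.1 and Corollary 4.1. Here $\bar x$ is any $\epsilon/4$-optimal point, so no solution need exist. A parameter $\eta^0$ must lie below a threshold. Taking it a factor $T$ below the threshold adds $O(n\ln T)$ iterations.

Second, for fixed $m$ and piecewise-linear/quadratic $P_j$ with $O(1)$ pieces, the first version selects its block in $O(n)$ operations, whereas [16] uses $O(n^2)$ for $m\ge3$. For SVM with $s$ support vectors, a variant of the second version reduces the coefficient of $1/\epsilon$ in the operation count from order $n^3$ to order $ns^2\ln^3n$; see Section 5.

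Third, for $m=0$, large $n$ and small $\epsilon$, both terms in (4) are optimal among deterministic short-step methods with local information. In particular, the exponent of $\ln n$ is exact. We also show that the Gauss-Southwell-$q$ rule permits $e^{\Omega(\sqrt n)}$ iterations when $L$, $\epsilon$ and the initial distance are constants; see Section 6. Accelerated methods, such as [3] for $m=0$, have a better dependence on $\epsilon$, but they extrapolate and are outside this class.

Our iterates follow an auxiliary mirror descent sequence [12], at which $f$ is never evaluated. A sparse sequence that shadows a dense one is familiar from error feedback [15], and our block selection adapts the linear program of List and Simon [7]. The new elements are the weights in that program and a potential function containing the Bregman distance between the two sequences.

We write $\|\cdot\|=\|\cdot\|_2$, $\mathcal N=\{1,\dots,n\}$, $\mathrm{supp}(d)=\{j\mid d_j\neq0\}$ and $\ln^+t=\max\{0,\ln t\}$. The $j$th column of $A$ is $A_j$, and $A_{\mathcal J}$ is formed by the columns indexed by $\mathcal J$.

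## 2 Guided Coordinate Gradient Descent Method

We first recall the CGD step of [16]. For $x\in\mathrm{dom}Q$, let

$$\varphi_x(d)=\nabla f(x)^Td+cQ(x+d)-cQ(x).$$

Given $\mathcal J\subseteq\mathcal N$ and a symmetric matrix $H$, the search direction is

$$d_H(x;\mathcal J)=\arg\min_d\{\varphi_x(d)+\tfrac12d^THd\mid \mathrm{supp}(d)\subseteq\mathcal J\}.\tag{5}$$

Every pair $(H,\mathcal J)$ used below is required to satisfy the following condition, with a fixed $\bar\lambda$.

**Assumption 1** $\ 0<d^THd\le\bar\lambda\|d\|^2$ for all nonzero $d\in\mathrm{Null}(A)$ with $\mathrm{supp}(d)\subseteq\mathcal J$.

> **Armijo rule:** Fix $\beta,\sigma\in(0,1)$ and $\gamma\in[0,1)$. For $d=d_H(x;\mathcal J)$, take the largest $\alpha\in\{\alpha_{\rm init}\beta^i\}_{i\ge0}$ such that
> $$F(x+\alpha d)\le F(x)+\sigma\alpha\Delta,\qquad \Delta=\varphi_x(d)+\gamma d^THd.$$

Our bounds involve

$$M=2\max\Big\{\bar\lambda,\ \frac{L}{\beta(1-\sigma)}\Big\},$$

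which the method does not need to know. For $H=LI$ and fixed $\beta,\sigma$, we have $M=\Theta(L)$.

Distances are measured by a *kernel* $(\psi,w)$, which is a pair of functions with these properties:

- $w:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$, and $\chi(t):=t^2/w(t)$, with $\chi(0):=0$, is nondecreasing.
- $\psi:\Re\to\Re$ is even, $\psi(0)=\psi'(0)=0$, $\psi'$ is locally absolutely continuous, and $\psi'(t)\to\infty$ as $t\to\infty$.
- $\psi''(t)\ge1/w(|t|)$ almost everywhere.

The simplest example is $\psi(t)=t^2/2$, $w\equiv1$. Given the starting point $x^0\in\mathrm{dom}Q$, define

$$D(s,t)=\psi(s)-\psi(t)-\psi'(t)(s-t),\qquad B(x,y)=\sum_{j=1}^nD(x_j-x_j^0,\,y_j-x_j^0).$$

For $x,y\in\mathrm{dom}Q$, let

$$G(x,y)=-\varphi_x(y-x),\qquad S_j=\max\{|x_j-x^0_j|,|y_j-x^0_j|\},\qquad W(x,y)=\sum_{j=1}^nw(S_j).$$

Thus $G(x,y)$ is the descent that the linearized objective predicts for a move from $x$ to $y$.

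> **CGD step from $x$ toward $y$:** If $G(x,y)\le0$, return $x^+=x$. Otherwise let $v=y-x$, $W=W(x,y)$, $w_j=w(S_j)$, and $\phi_j=\nabla f(x)_jv_j+cP_j(y_j)-cP_j(x_j)$.
>
> 1. Find an optimal vertex $\theta$ of the following linear program in the variables $\theta_j$, $j\in\mathrm{supp}(v)$:
> $$\min\Big\{\sum_j\theta_j\phi_j\ \Big|\ \sum_j\theta_jv_jA_j=0,\ \ \sum_j\theta_j\Big(1+\frac{nw_j}{W}\Big)=1,\ \ \theta\ge0\Big\}.\tag{6}$$
> Let $\mathcal J=\mathrm{supp}(\theta)$. Let $z_j=\theta_jv_j$ for $j\in\mathcal J$, and $z_j=0$ otherwise.
> 2. Choose $H$ and compute $d=d_H(x;\mathcal J)$. By Lemma 3.2 below, $d=sz$ with $s>0$.
> 3. Choose $\alpha$ by the Armijo rule with $\alpha_{\rm init}=\min\{1,1/s\}$, and return $x^+=x+\alpha d$.

This choice of $\alpha_{\rm init}$ keeps each $x_j^+$ between $x_j$ and $y_j$.

> **Guided CGD method:** Choose $x^0\in\mathrm{dom}Q$ and $\eta^0>0$, and set $y^0=x^0$. For $k=0,1,\dots$:
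>
> 1. Compute the target $y=\arg\min_{y'}\{\eta^k\varphi_{x^k}(y'-x^k)+B(y',y^k)\}$.
> 2. Compute $x^+$ by a CGD step from $x^k$ toward $y$.
> 3. If
> $$2\eta^kG(x^k,y)\le B(x^k,y)-B(x^+,y)+16n\eta^k\big(F(x^k)-F(x^+)\big),\tag{7}$$
> *accept*: set $x^{k+1}=x^+$, $y^{k+1}=y$, $\eta^{k+1}=(1+\frac1{32n})\eta^k$. Otherwise *reject*: set $x^{k+1}=x^k$, $y^{k+1}=y^k$, $\eta^{k+1}=\eta^k/2$.

We count all iterations, including those that leave $x^k$ unchanged. If the latter are deleted, what remains is a run of the CGD method on (1) with the Armijo rule.

## 3 Properties of the step and the target

The first lemma shows that (6) produces a sparse vector $z$ that carries a share $1/(2n)$ of the predicted descent. It also shows that moving along $z$ brings $x$ closer to $y$.

**Lemma 3.1** *Let $x,y\in\mathrm{dom}Q$ with $G=G(x,y)>0$. Then (6) has an optimal vertex. For any such vertex, $|\mathcal J|\le m+1$, the vector $z_{\mathcal J}\neq0$ spans $\mathrm{Null}(A_{\mathcal J})$, and*

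$$\varphi_x(z)\le-\frac{G}{2n},\qquad B(x,y)-B(x+tz,y)\ge\frac{tn\|z\|^2}{2W}\quad\forall t\in[0,1].\tag{8}$$

**Proof.** The feasible set of (6) is compact, and its points satisfy $\theta_j\le1$. Since $Av=0$ and $\sum_j(1+nw_j/W)\le2n$, it contains a point whose entries are equal and at least $1/(2n)$. As $\sum_j\phi_j=-G$, the optimal value is at most $-G/(2n)$.

At a vertex, the constraint columns indexed by $\mathcal J$ are linearly independent. Deleting the last row leaves a null space of dimension at most one. Since $v_j\ne0$ on $\mathcal J$ and $Az=0$, the space $\mathrm{Null}(A_{\mathcal J})$ is the line spanned by $z_{\mathcal J}$. Hence $|\mathcal J|=\mathrm{rank}(A_{\mathcal J})+1\le m+1$. Convexity of the $P_j$ gives $\varphi_x(z)\le\sum_j\theta_j\phi_j$, which proves the first inequality in (8).

The identity $D(s,t)=\int_t^s(s-r)\psi''(r)\,dr$ and the kernel conditions imply

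$$(s-t)^2\le2w(\max\{|s|,|t|\})\,D(s,t).\tag{9}$$

Let $D_j$ be the $j$th term of $B(x,y)$. By the Cauchy-Schwarz inequality, the last equation in (6), and (9),

$$\|z\|^2\le\|z\|_1^2\le\Big(\sum_j\theta_jw_j\Big)\Big(\sum_j\frac{\theta_jv_j^2}{w_j}\Big)\le\frac{2W}{n}\sum_j\theta_jD_j.$$

The $j$th term of $B(\cdot,y)$ is convex and vanishes at $y_j$. Moving $x_j$ by $t\theta_jv_j$ therefore reduces it by at least $t\theta_jD_j$. Summing over $j$ gives the second inequality. ∎

The line search may stop early, for instance at a kink of $Q$. The next lemma shows that a short step must decrease $F$ substantially.

**Lemma 3.2** *In the setting of Lemma 3.1, let $a=G/(2n)$. Then $d_H(x;\mathcal J)=sz$ with $s>0$, and $x^+=x+tz$ with $0<t\le1$ and $F(x^+)<F(x)$. Moreover,*

$$t\ge\bar t:=\frac{a}{M\|z\|^2}\qquad\text{or}\qquad F(x)-F(x^+)\ge\frac a4.$$

**Proof.** Let $\pi(\tau)=\varphi_x(\tau z)$ and $h=z^THz\in(0,\bar\lambda\|z\|^2]$. The function $\pi$ is convex, with $\pi(0)=0$ and $\pi(1)\le-a$. Hence $\pi(\tau)\le-\tau a$ on $[0,1]$, and $\pi(\tau)>0$ for $\tau<0$.

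By Lemma 3.1, problem (5) amounts to minimizing $\pi(\tau)+h\tau^2/2$. Its minimizer $s$ is positive and satisfies $-sh\in\partial\pi(s)$. This gives $\pi(s)\le-s^2h$, so $\Delta=\pi(s)+\gamma s^2h<0$.

Consider a trial stepsize $\alpha\le\min\{1,1/s\}$ and put $\tau=\alpha s\in(0,1]$. Convexity gives $\alpha\Delta\ge\alpha\pi(s)\ge\pi(\tau)$, while (2) gives

$$F(x+\tau z)-F(x)\le\pi(\tau)+\tfrac L2\tau^2\|z\|^2.\tag{10}$$

The trial therefore succeeds if $L\tau\|z\|^2\le2(1-\sigma)a$, and in particular if $\tau\le\bar t/\beta$. So the search terminates with $t\in(0,1]$, and $F$ decreases.

Suppose $t<\bar t$. Then no backtracking occurred, since the preceding trial $t/\beta$ would have succeeded. Thus $t=\min\{s,1\}$. If $t=1$, then $\pi(t)\le-a$. If $t=s<1$, then $sh\le\bar t\bar\lambda\|z\|^2\le a/2$, and

$$-a\ge\pi(1)\ge\pi(s)-sh(1-s)\ge\pi(s)-a/2.$$

In both cases $\pi(t)\le-a/2$. Also, $t^2\le t<\bar t$ and $M\ge2L$ give $\frac L2t^2\|z\|^2\le a/4$. Now (10) yields $F(x)-F(x^+)\ge a/4$. ∎

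**Corollary 3.1** *For any $x,y\in\mathrm{dom}Q$, the CGD step from $x$ toward $y$ increases neither $F$ nor $B(\cdot,y)$, and*

$$G(x,y)\le4MW(x,y)\big(B(x,y)-B(x^+,y)\big)+8n\big(F(x)-F(x^+)\big).\tag{11}$$

*Consequently, for any $x,y\in\mathrm{dom}Q$,*

$$G(x,y)\le4MW(x,y)B(x,y)+8n(F(x)-F_*).\tag{12}$$

**Proof.** The case $G(x,y)\le0$ is trivial. Otherwise both differences in (11) are nonnegative by Lemmas 3.1 and 3.2. If $t\ge\bar t$, then (8) shows that the first is at least $G/(4MW)$. If not, the second is at least $G/(8n)$. To get (12), apply (11) with $H=\bar\lambda I$ and use $B\ge0$ and $F\ge F_*$. ∎

To use (11), we must control $W$. The following lemma does so through Bregman distances.

**Lemma 3.3** *For any $x,y,u\in\mathrm{dom}Q$,*

$$\sum_{j=1}^n\chi(S_j)\le32\big(B(u,x^0)+B(u,y)+B(x,y)\big).$$

**Proof.** For scalars $s,t$, let $S=\max\{|s|,|t|\}$ and $r=\min\{|s|,|t|\}$. If $S\le2r$, then $\chi(S)\le4\chi(r)$ because $w$ is nondecreasing. Otherwise $|s-t|\ge S/2$, and (9) gives $\chi(S)\le8D(s,t)$. Thus $\chi(S)\le4\chi(r)+8D(s,t)$ in all cases.

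Translate so that $x^0=0$. Applying this inequality twice and using the monotonicity of $\chi$, we obtain

$$\chi(S_j)\le4\chi(|y_j|)+8D(x_j,y_j)\le16\chi(|u_j|)+32D(u_j,y_j)+8D(x_j,y_j).$$

Finally, $\chi(|u_j|)\le2D(u_j,0)$ by (9). Sum over $j$. ∎

The last lemma concerns the target. It applies the standard three-point inequality twice.

**Lemma 3.4** *Fix $x,\hat y,u\in\mathrm{dom}Q$. For $\eta>0$, the function $\eta\varphi_x(\cdot-x)+B(\cdot,\hat y)$ has a unique minimizer $y(\eta)\in\mathrm{dom}Q$. With $y(0)=\hat y$, the path $y(\cdot)$ is continuous on $[0,\infty)$, and*

$$B(u,y(\eta))+B(x,y(\eta))\le B(u,\hat y)+B(x,\hat y)+2\eta G(x,y(\eta))-\eta(F(x)-F(u)).\tag{13}$$

**Proof.** The function $\varphi_x$ is proper, convex and lsc, so it has an affine minorant. The function $B(\cdot,\hat y)$ is strictly convex and grows superlinearly. Existence and uniqueness follow.

Comparing $y(\eta)$ with $\hat y$ gives $B(y(\eta),\hat y)\le\eta C(1+\|y(\eta)\|)$, with $C$ independent of $\eta$. Hence $y(\eta)$ is bounded for bounded $\eta$ and tends to $\hat y$ as $\eta\downarrow0$. If $\eta_i\to\eta>0$, lower semicontinuity shows that every cluster point of $\{y(\eta_i)\}$ is a minimizer for $\eta$, and so equals $y(\eta)$.

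The optimality condition for $y(\eta)$ gives, for every $u'\in\mathrm{dom}Q$ (see [2]),

$$-\eta G(x,y(\eta))+B(y(\eta),\hat y)+B(u',y(\eta))\le\eta\varphi_x(u'-x)+B(u',\hat y).$$

Add the cases $u'=u$ and $u'=x$. Since $f$ is convex, $\varphi_x(u-x)\le F(u)-F(x)$, and (13) follows. ∎

## 4 Complexity analysis

We now prove the main result. Its proof uses Corollary 3.1 and Lemmas 3.3 and 3.4.

**Theorem 4.1** *Apply the guided CGD method to (1), with any kernel, under the hypotheses of Section 1 and Assumption 1. Let $\epsilon>0$, and let $u$ satisfy $F(u)\le F_*+\epsilon/4$. Let $\Phi,\bar W>0$ satisfy*

$$\Phi\ge B(u,x^0)+16n\eta^0e^0,\qquad \bar W\ge\sup\Big\{\sum_{j=1}^nw(t_j)\ \Big|\ t\ge0,\ \sum_{j=1}^n\chi(t_j)\le96\Phi\Big\},$$

*and put $\bar\eta=1/(24M\bar W)$. Then $\{e^k\}$ is nonincreasing, and $e^k\le\epsilon$ whenever*

$$k\ge1+33n\ln^+\frac{\bar\eta}{\eta^0}+\frac{202M\bar W\Phi}{\epsilon}.\tag{14}$$

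**Proof.** Monotonicity follows from Corollary 3.1. Suppose $e^k>\epsilon$ for $k=0,\dots,K-1$, where $K\ge1$. It suffices to bound $K$ by the right-hand side of (14). For $k<K$, we have $F(x^k)-F(u)\ge\frac34e^k$.

*Step 1: a decreasing potential.* Let

$$\Phi^k=B(u,y^k)+B(x^k,y^k)+16n\eta^ke^k\ge0.$$

If iteration $k<K$ is rejected, then $\Phi^{k+1}\le\Phi^k$. If it is accepted, then (13) and (7) give

$$B(u,y^{k+1})+B(x^{k+1},y^{k+1})\le B(u,y^k)+B(x^k,y^k)+16n\eta^k(e^k-e^{k+1})-\tfrac34\eta^ke^k.$$

Adding $16n\eta^{k+1}e^{k+1}=16n\eta^ke^{k+1}+\frac12\eta^ke^{k+1}$ and using $e^{k+1}\le e^k$, we find

$$\Phi^{k+1}\le\Phi^k-\tfrac14\eta^ke^k.\tag{15}$$

In particular, $\Phi^k\le\Phi^0\le\Phi$ for all $k\le K$.

*Step 2: iteration $k<K$ is accepted if $\eta^k\le\bar\eta$.* Take the path of Lemma 3.4 with $x=x^k$ and $\hat y=y^k$, and let

$$\Psi(\eta)=B(u,y(\eta))+B(x^k,y(\eta)),\qquad0\le\eta\le\eta^k.$$

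Suppose $\Psi(\eta)\le2\Phi$. Then Lemma 3.3 gives $W(x^k,y(\eta))\le\bar W$. By (13) and (12),

$$\Psi(\eta)\le\Psi(0)+16n\eta e^k+8M\bar W\eta\,B(x^k,y(\eta))\le\Phi+\tfrac13\Psi(\eta),$$

so $\Psi(\eta)\le\frac32\Phi$. Thus the continuous function $\Psi$ takes no value in $(\frac32\Phi,2\Phi]$. Since $\Psi(0)\le\Phi$, it follows that $\Psi(\eta^k)\le\frac32\Phi$. The target $y=y(\eta^k)$ therefore satisfies

$$W(x^k,y)\le\bar W.\tag{16}$$

Hence $8M\eta^kW(x^k,y)\le1$, and (11) multiplied by $2\eta^k$ implies (7).

*Step 3: counting.* Let $k_0$ be the first $k<K$ with $\eta^k\ge\bar\eta/2$, or $k_0=K$ if there is none. All iterations before $k_0$ are accepted. If $k_0\ge1$, then $\eta^0(1+\frac1{32n})^{k_0-1}<\bar\eta/2$. Since $\ln(1+\frac1{32n})\ge\frac1{33n}$, in all cases

$$k_0\le33n\ln^+(\bar\eta/\eta^0).$$

Assume $k_0<K$, since otherwise we are done. Then $\eta^{k_0}\le\max\{\eta^0,\bar\eta\}$, and Step 2 gives $\eta^k\ge\bar\eta/2$ for $k_0\le k\le K$. Let $K_a$ and $K_r$ be the numbers of accepted and rejected iterations among $k_0,\dots,K-1$, and put $Z=M\bar W\Phi/\epsilon$. By (15), $K_a\bar\eta\epsilon/8\le\Phi$, that is, $K_a\le192Z$. Moreover,

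$$\bar\eta/2\le\eta^K\le\max\{\eta^0,\bar\eta\}\exp(K_a/32)\,2^{-K_r}.$$

From $16n\eta^0e^0\le\Phi$ and $e^0>\epsilon$, we get $\eta^0/\bar\eta\le\frac32Z$. Since $\log_2t\le\frac23t$ for $t>0$, this gives $K_r\le1+Z+K_a/22$. Hence $K_a+K_r\le1+202Z$. ∎

We apply the theorem to two families of kernels. For $1<p\le2$, the *power kernel* is

$$\psi(t)=\frac{|t|^p}{p(p-1)},\qquad w(t)=t^{2-p},\qquad\chi(t)=t^p,$$

with $w\equiv1$ if $p=2$. Taking $p$ near $1$ to approximate the 1-norm is classical [12].

For $\rho>0$, the *dyadic kernel* has $w(t)=\max\{1,t/\rho\}$ and $\chi(t)=\min\{t^2,\rho t\}$, with

$$\psi''(t)=1\ \text{ for }|t|<2\rho,\qquad\psi''(t)=2^{-i}\ \text{ for }2^i\rho<|t|<2^{i+1}\rho,\ \ i\ge1.$$

Here $1/w\le\psi''\le2/w$. This is a piecewise-quadratic analogue of the hyperbolic entropy of [4].

**Corollary 4.1** *Under the hypotheses of Section 1 and Assumption 1, let $F(u)\le F_*+\epsilon/4$, and let $R,E>0$ with $E\ge e^0$. The guided CGD method reaches $e^k\le\epsilon$ within the following numbers of iterations, where the implied constants are absolute.*

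**(a)** *For the power kernel, if $R\ge\|u-x^0\|_p$ and $\eta^0=R^p/(16nE)$:*

$$O\Big(1+n\ln^+\frac{n^{2/p-1}E}{MR^2}+\frac{n^{2-2/p}MR^2}{(p-1)^2\epsilon}\Big).$$

*For $p=2$, this is*

$$O\Big(1+n\ln^+\frac{E}{MR^2}+\frac{nMR^2}{\epsilon}\Big).\tag{17}$$

*For $n\ge3$, $p=1+1/\ln n$ and $R\ge\|u-x^0\|_1$, it is*

$$O\Big(1+n\ln^+\frac{nE}{MR^2}+\frac{MR^2\ln^2n}{\epsilon}\Big).\tag{18}$$

**(b)** *For the dyadic kernel, if $R\ge\|u-x^0\|_1$, $\rho\le R/n$ and $\eta^0=\rho R/(16nE)$: the bound (18) with $\ln n$ replaced by $\Lambda=1+\ln(R/\rho)$.*

**Proof.** (a) We may take $\Phi=2R^p/(p-1)$ and, by Hölder's inequality, $\bar W=n^{2-2/p}(96\Phi)^{2/p-1}$. Then

$$\bar W\Phi\le\frac{384\,n^{2-2/p}R^2}{(p-1)^2},\qquad\frac{\bar\eta}{\eta^0}\le\frac{n^{2/p-1}E}{MR^2}.$$

For $p=1+1/\ln n$, use $n^{2-2/p}\le\exp(2)$ and $\|\cdot\|_p\le\|\cdot\|_1$.

(b) On $[0,R]$ we have $\psi'\le2\rho\Lambda$. So $B(u,x^0)\le2\rho R\Lambda$, and we may take $\Phi=3\rho R\Lambda$. Since $w\le1+\chi/\rho^2$ and $n\le R/\rho$, we may take $\bar W=289R\Lambda/\rho$. Then $\bar W\Phi=867R^2\Lambda^2$ and $\bar\eta/\eta^0\le nE/(MR^2)$. ∎

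With $H=LI$, $E=e^0$ and $R^2=r^0$, the bound (17) reproduces (3). It also permits $R=\mathrm{dist}(x^0,\bar X)$.

The numbers $R$ and $E$ are not inputs of the method. Every sufficiently small $\eta^0$ has the form required above, and $E$ enters only the additive logarithm. One can also dispense with any estimate. For $p=2$ and $\eta^0=1/(n\bar\lambda)$, Theorem 4.1 gives $e^k\le\epsilon$ whenever

$$k\ge1+\frac{202nM}{\epsilon}\Big(\frac12\|u-x^0\|^2+\frac{16e^0}{\bar\lambda}\Big).$$

## 5 Cost of index subset selection

We count arithmetic operations and comparisons, and use two known facts for a fixed number of equations.

- A linear program with $n$ nonnegative variables has a dual with a fixed number of variables, which is solvable in $O(n)$ operations [9].
- A sum of strictly convex piecewise-quadratic functions of one variable each, defined on intervals and with $\nu$ pieces in total, can be minimized subject to the equations in $O(\nu)$ operations; see [10] and [16, Section 6].

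**Proposition 5.1** *Suppose $m$ is fixed and each $P_j$ is piecewise-linear/quadratic with $O(1)$ pieces. Given $\nabla f(x^k)$, the target, the block and the direction can be found in $O(n)$ operations for the power kernel with $p=2$. In the setting of Corollary 4.1(b), and as long as $e^k>\epsilon$, the count is $O(n(\Lambda+\ln(M/\bar\lambda)))$, provided we add an early rejection test that preserves Theorem 4.1.*

**Proof.** For $p=2$, the second fact gives the target in $O(n)$ operations.

To solve (6), first solve its dual. Complementary slackness identifies an index set such that a feasible $\theta$ is optimal exactly when it is supported there. Minimizing $\|\theta\|^2$ over these points finds one in $O(n)$ operations. Carathéodory's reduction, applied one index at a time at a cost of $O(1)$ each, shrinks the support until its columns are independent. The result is an optimal vertex. Problem (5) is then one-dimensional with $O(1)$ pieces.

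For the dyadic kernel, try $i=1,2,4,\dots$, replacing $\psi$ outside $[-2^i\rho,2^i\rho]$ by the continuation of its outermost quadratic pieces. Each modified target problem takes $O(ni)$ operations. If its solution $y'$ satisfies $\|y'-x^0\|_\infty<2^i\rho$, then $y'$ is the true target $y$, by convexity. Otherwise $\|y-x^0\|_\infty\ge2^i\rho$, for the same reason. In that case, reject the iteration if $2^i>1/(\bar\lambda\eta^k)$, and double $i$ if not.

When $\eta^k\le\bar\eta$, (16) gives $\|y-x^0\|_\infty/\rho\le\bar W\le1/(\bar\lambda\eta^k)$. So the new test rejects only if $\eta^k>\bar\eta$, and the proof of Theorem 4.1 is unaffected. Whether or not $\eta^k\le\bar\eta$, the search ends once $2^i>24M\bar W/\bar\lambda$. Since $\ln\bar W=O(\Lambda)$, the count follows. ∎

Consider the SVM dual. Here $f(x)=\frac12x^TKx-\sum_jx_j$ with $K\succeq0$ given, the box is $[0,C]^n$, and there is one homogeneous equation. Suppose $n\ge2$ and some solution $u$ has at most $s$ nonzero entries, where $1\le s\le n$. From $x^0=0$, we have $e^0\le\|u\|_1\le sC$.

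Take $\rho=C/n$ and $\eta^0=C/(16n^2)$, neither of which depends on $s$. Corollary 4.1(b) applies with $R=E=sC$ and $\Lambda=O(\ln n)$. With $H=LI$, $\beta=\sigma=\frac12$ and $\gamma=0$, the first Armijo trial succeeds, by (2) and $\varphi_x(d)\le-L\|d\|^2$. Updating the gradient takes $O(n)$ operations. The total is

$$O\Big(n\ln n\,\Big(1+n\ln^+\frac{n}{LsC}\Big)+\frac{ns^2LC^2\ln^3n}{\epsilon}\Big)$$

operations. The kernel with $p=2$ gives $n^2sLC^2/\epsilon$ as the $\epsilon$-dependent term instead. The corresponding term in [7, 16] is of order $n^3LC^2/\epsilon$.

## 6 Lower bounds

Throughout this section, $m=0$ and $Q\equiv0$. Fix $L,R>0$. A *short-step method* sets

$$x^{k+1}=x^k-T^k\nabla f(x^k),\qquad T^k\succeq0\text{ diagonal},\quad\mathrm{trace}(T^k)\le1/L.$$

Here $T^k$ may be any deterministic function of the restriction of $f$ to the closed 1-norm balls of radius $R/10$ about $x^0,\dots,x^k$. If $\|\nabla f\|_\infty\le LR/10$, these balls contain all trial points of a single-coordinate CGD step with $H=LI$ and $\alpha_{\rm init}\le1$. The guided method with $H=LI$ is then a short-step method.

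The next proof uses a resisting oracle [12]. It forces the iterates out to a 1-norm distance of order $R\ln n$, and then makes them return along a gentle slope.

**Theorem 6.1** *Let $N=\lfloor\log_4n\rfloor\ge9$ and $0<\epsilon\le LR^2/(80n^{3/2})$. For every short-step method started at $x^0=0$, there is a convex $f$ with a minimizer of 1-norm $R$ such that*

$$\|\nabla f(x)\|_\infty\le LR/10,\qquad\|\nabla f(x)-\nabla f(x')\|_\infty\le L\|x-x'\|_1\quad\forall x,x',$$

*and $e^k>\epsilon$ for all $k<LR^2N^2/(64\epsilon)$.*

**Proof.** Replacing $f(x)$ by $\frac{LR^2}{10}f(x/R)$ reduces the claim to the case $L=10$, $R=1$. Then $\epsilon\le8^{-N-1}$.

Write $x(\mathcal S)=\sum_{j\in\mathcal S}x_j$. We will choose sets $\mathcal N\supseteq\mathcal S_0\supset\dots\supset\mathcal S_N$ with $|\mathcal S_i|=4^{N-i}$. Put $\kappa_i=8^{-i}$ for $0\le i<N$, and $\kappa_N=8\epsilon/N\le8^{-N}/N$. Define

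$$a_i(x)=\kappa_i(1-x(\mathcal S_i))\quad(0\le i<N),\qquad a_N(x)=\kappa_N(x(\mathcal S_0)-1),$$

$$f(x)=\max\Big\{\sum_{i=0}^N\Big(\mu_ia_i(x)-\frac{\kappa_i\mu_i^2}{16}\Big)\ \Big|\ \mu\ge0,\ \sum_i\mu_i\le1\Big\}.\tag{19}$$

Then $f$ is convex and nonnegative, and it vanishes at the unit vector indexed by $\mathcal S_N$. The maximizer $\mu$ is unique, and $\nabla f(x)=\sum_i\mu_i\nabla a_i$. Thus $\|\nabla f\|_\infty\le1$, and every step has 1-norm at most $0.1$. Also, $\mu_i=0$ whenever $a_i(x)\le0$.

Let $\mu,\mu'$ be the maximizers at $x,x'$, and let $\zeta=\sum_i\kappa_i|\mu_i-\mu_i'|$. Adding their optimality conditions gives $\frac18\sum_i\kappa_i(\mu_i-\mu'_i)^2\le\zeta\|x-x'\|_1$. Since $\sum_i\kappa_i\le\frac87$, the Cauchy-Schwarz inequality yields

$$\|\nabla f(x)-\nabla f(x')\|_\infty\le\zeta\le\tfrac{64}7\|x-x'\|_1\le10\|x-x'\|_1.$$

We now choose the sets inductively, starting from any $\mathcal S_0$. Say that $x$ is in *phase $i$* if

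$$x\ge0,\qquad x(\mathcal S_i)<\tfrac12,\qquad\tfrac38\le x(\mathcal S_l\setminus\mathcal S_{l+1})\le1.1\quad\forall l<i.$$

The point $x^0$ is in phase $0$. Let $x$ be in phase $i<N$, and let $\|x'-x\|_1\le0.1$. Then $a_i(x')\ge0.4\kappa_i$. Whatever the later sets are, we have $x'(\mathcal S_l)\ge-0.1$ and $x'(\mathcal S_0)\le1.1N$, so

$$a_l(x')\le1.1\kappa_i/8<0.14\kappa_i\qquad\forall l>i.$$

At $x'$, the partial derivative of the maximand in (19) with respect to $\mu_i$ is therefore at least $0.275\kappa_i$. Those with respect to $\mu_l$, $l>i$, are below $0.14\kappa_i$. Hence $\mu_l=0$ for all $l>i$.

It follows that $f$ on the ball about $x$ does not depend on $\mathcal S_{i+1},\dots,\mathcal S_N$, so these sets can be left undecided. Moreover, $\nabla f(x)\le0$ and $f(x)\ge a_i(x)-\kappa_i/16>\epsilon$.

No coordinate decreases in a step from phase $i$. For $l<i$, a coordinate in $\mathcal S_l\setminus\mathcal S_{l+1}$ can increase only if $a_{l'}(x)>0$ for some $l'\le l$, which requires $x(\mathcal S_l)<1$. The next iterate thus satisfies all the conditions of phase $i$, except that its sum over $\mathcal S_i$ may lie in $[0.5,0.6]$.

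If this exception never occurs, complete the sets arbitrarily; then $e^k>\epsilon$ for all $k$. At its first occurrence, let $\mathcal S_{i+1}$ index the smallest quarter of the iterate's entries in $\mathcal S_i$. The iterate is then in phase $i+1$.

On reaching phase $N$, the iterate satisfies $x(\mathcal S_0)\ge3N/8$. For all $x$, (19) gives $f(x)\ge\kappa_N(x(\mathcal S_0)-\frac{17}{16})$. So $f(x)\le\epsilon$ requires

$$x(\mathcal S_0)\le\frac N8+\frac{17}{16}\le\frac N4.$$

Every partial derivative of $f$ is at most $\kappa_N$, so a step reduces $x(\mathcal S_0)$ by at most $\kappa_N/10$. At least $10N/(8\kappa_N)=10N^2/(64\epsilon)$ further steps are needed. ∎

These functions satisfy (2) and $e^0\le LR^2/2$. With $H=LI$ and $E=LR^2/2$, the bound (18) is $O(LR^2\ln^2n/\epsilon)$ in the stated range of $\epsilon$. It therefore matches Theorem 6.1.

The factor $n$ in (17) is necessary for an elementary reason. Let $\epsilon\le LR^2/8$, $\kappa=4\epsilon/R^2$, $f(x)=\kappa\|x\|^2/2$, and $x^0_j=R/\sqrt n$ for all $j$. A short step multiplies $x_j$ by $1-\kappa T^k_{jj}\ge\exp(-2\kappa T^k_{jj})$. By the arithmetic-geometric mean inequality, $e^k\ge2\epsilon\exp(-4\kappa k/(nL))$. So $e^k\le\epsilon$ requires $k\ge nLR^2\ln2/(16\epsilon)$.

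Finally, we show that the hypotheses of [16, Theorem 5.1] cannot yield (4). For single coordinates, identity scaling and the constant $\upsilon=1/n$ of [16, Proposition 6.1], the Gauss-Southwell-$q$ rule permits any index $i$ with

$$|\nabla f(x^k)_i|^2\ge\|\nabla f(x^k)\|^2/n.\tag{20}$$

The run below uses this freedom and need not pick the largest partial derivative.

**Proposition 6.1** *Let $N=\lfloor\sqrt n/18\rfloor\ge2$. There are a convex $f$ on $\Re^n$ with 21-Lipschitz gradient, a point $x^0$ at 1-norm distance $1$ from a minimizer, and a run of the CGD method obeying (20), with $H=21I$ and $\alpha_{\rm init}=1$, such that $e^k\ge\frac14$ for all $k<4^N$.*

**Proof.** We use only $N+2$ of the variables and label them $x_0,\dots,x_{N+1}$. Let $\xi_i=2^{-i}x_i$. For $1\le i\le N$, let

$$z_i=\xi_{i-1}-\xi_i-\xi_{i+1},\qquad\delta_i=2^{-i-2},\qquad\omega_i=1-\frac i{2N}.$$

Let $h_i(t)=0$ for $t\le0$ and $h_i'(t)=\min\{1,t/\delta_i\}$ for $t\ge0$. Set $f=\sum_{i=1}^N\omega_ih_i(z_i)$ and $x^0=(1,0,\dots,0)$. Then $f\ge0=f(0)$. As $\|\nabla z_i\|^2=\frac{21}44^{-i}$, the gradient has Lipschitz constant at most $\sum_i\|\nabla z_i\|^2/\delta_i\le21$.

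In stage $i=1,\dots,N-1$, update $x_i$ as long as $z_i\ge\delta_i$. During this stage, $\xi_j=0$ for $j>i$. Each earlier stage $j$ ended with $\xi_j>\xi_{j-1}-\delta_j$, so $\xi_j>\frac34$ for $j<i$. Hence $z_j<0$ for $j\le i-2$, and $z_j=0$ for $j\ge i+2$. Only the terms $i-1,i,i+1$ contribute to the gradient, and $h_i'(z_i)=1$. Therefore

$$\frac{2^{-i}}{2N}\le-\nabla f(x)_i\le2\cdot2^{-i},\qquad\|\nabla f(x)\|\le9\cdot2^{-i},$$

which implies (20). Since $h_j(t)\ge\max\{0,t-\delta_j/2\}$ and $\omega_j\ge\frac12$, we also have

$$f(x)\ge\tfrac12(z_i+z_{i+1}-\delta_i)=\tfrac12(\xi_{i-1}-\delta_i)\ge\tfrac14.$$

A step in stage $i$ raises $\xi_i$ by at most $\frac2{21}4^{-i}$, and $\xi_i$ must go from $0$ to above $\frac34$. So either some stage never ends, or stage $N-1$ lasts at least $4^N$ iterations. ∎

## 7 Conclusions and Extensions

For convex $f$ and separable nonsmooth terms, the level-set radius in the complexity of the CGD method can be replaced by the initial distance, for any number of linear equations. When that distance is measured in the 1-norm, the factor $n$ multiplying $1/\epsilon$ drops to $\ln^2n$. This is optimal for the short-step methods of Section 6.

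Several questions remain. Our blocks need not satisfy the Gauss-Southwell-$q$ rule, so the results of [16] on nonconvex $f$ and on linear convergence do not automatically carry over. Does the guided method converge linearly under a local error bound? Does Theorem 6.1 hold for randomized selection? For block-separable terms, as in the group Lasso, subproblem (5) is no longer one-dimensional. Is there a substitute for Lemma 3.2 in that case?

## References

[1] Beck, A., The 2-coordinate descent method for solving double-sided simplex constrained minimization problems, J. Optim. Theory Appl. 162 (2014), 892–919.

[2] Chen, G. and Teboulle, M., Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993), 538–543.

[3] Fercoq, O. and Richtárik, P., Accelerated, parallel, and proximal coordinate descent, SIAM J. Optim. 25 (2015), 1997–2023.

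[4] Ghai, U., Hazan, E., and Singer, Y., Exponentiated gradient meets gradient descent, Proc. ALT, 2020.

[5] Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M., Efficient greedy coordinate descent for composite problems, Proc. AISTATS, 2019, 2887–2896.

[6] Klusowski, J. M. and Siegel, J. W., Sharp convergence rates for matching pursuit, arXiv:2307.07679.

[7] List, N. and Simon, H. U., General polynomial time decomposition algorithms, J. Mach. Learn. Res. 8 (2007), 303–321.

[8] Lu, Z. and Xiao, L., On the complexity analysis of randomized block-coordinate descent methods, Math. Program. 152 (2015), 615–642.

[9] Megiddo, N., Linear programming in linear time when the dimension is fixed, J. ACM 31 (1984), 114–127.

[10] Megiddo, N. and Tamir, A., Linear time algorithms for some separable quadratic programming problems, Oper. Res. Lett. 13 (1993), 203–211.

[11] Necoara, I. and Patrascu, A., A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints, Comput. Optim. Appl. 57 (2014), 307–337.

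[12] Nemirovski, A. S. and Yudin, D. B., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M., and Koepke, H., Coordinate descent converges faster with the Gauss-Southwell rule than random selection, Proc. ICML, 2015, 1632–1641.

[14] Ramesh, A. V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J. W., and She, J., Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169.

[15] Stich, S. U., Cordonnier, J.-B., and Jaggi, M., Sparsified SGD with memory, Proc. NeurIPS, 2018.

[16] Tseng, P. and Yun, S., Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, J. Optim. Theory Appl. 140 (2009), 513–535.
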